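# Rank-One Collapse of Retry Policy Gradients in Continuous Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The ReMax objective scores a policy by the best of $M$ sampled actions. For a Gaussian policy with one shared scale, retries are known to damp the gradient that removes entropy. We ask how many action directions keep this protection once each direction can change its own scale. Under gradient flow on the mean and the scale matrix, the answer is one. For smooth, strongly convex costs with a generic Hessian $H$ at the optimum, every $M\ge2$, and almost every initialization, the normalized covariance converges to a rank-one projection along a flattest direction of $H$. That direction is slowed by a factor asymptotic to $M^2/\pi$, while the others contract as they would without retries. We obtain the exact limiting rate of entropy loss: no retry budget removes more than a $1/d$ fraction of it in dimension $d$. Diagonal policies also collapse to rank one when $H$ is diagonal. For these policies, we prove that gradient flow on the logarithms of the scales prevents the collapse from every initialization.

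## 1 Introduction

A stochastic policy explores only in the directions where it keeps its noise. Retry objectives such as ReMax offer a way to keep noise without an entropy bonus, since a poor sample costs nothing when another sample is good.

Nishimori and Parmas (2026) made this precise for continuous actions. For a policy $\mathcal N(\mu,\sigma^2I_d)$ centered at the optimum, they bound the scale gradient by a constant times $\sigma\tau_{d,M}$, where
$$
\tau_{d,M}=\mathbb E\Big[\min_{m\le M}\|\xi_m\|^2\Big]=O(d\,M^{-2/d}),\qquad \xi_m\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).
$$
A large retry budget therefore makes the loss of entropy arbitrarily slow. Their analysis ties all directions to a single scale, whereas their actor–critic algorithm learns one scale per coordinate.

We study whether the protection is still shared when the scales are untied, and find that the directions compete for it. The noisiest direction has the most influence on which sample wins. Its noise is therefore forgiven most, and its lead grows. Table 1 shows the outcome in the simplest case. A typical trajectory loses entropy faster than the isotropic one, and it also converges more slowly.

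| | Entropy loss per unit time | Decay rate of $\mathbb E[c(A)]$ |
|---|---|---|
| $M=1$ | $d$ | $2$ |
| $M\ge2$, centered isotropic start | $\tau_{d,M}=O(dM^{-2/d})$ | $2\tau_{d,M}/d$ |
| $M\ge2$, almost every start | $d-1+\tau_{1,M}$ | $2\tau_{1,M}\sim2\pi/M^2$ |

*Table 1: Limiting rates of the ReMax gradient flow for the cost $c(a)=\frac12\|a\|^2$.*

**Contributions.** Our main result, Proposition 2, determines the long-time behavior of the joint mean and scale dynamics at every finite retry budget, for costs that need not be quadratic. It shows that retries act in the limit as an explicit rank-one correction of the Hessian. Proposition 3 shows that a logarithmic parameterization behaves in the opposite way: the covariance aligns with $H^{-1}$, and retries enlarge every variance by the factor $d/\tau_{d,M}$.

## 2 Related Work

**Retry-based objectives.** ReMax was introduced for discrete actions (Koyamada et al., 2023; Nishimori et al., 2026). Later work analyzes its bandit regret (Tong et al., 2026) and gradient estimators for general order statistics (Parmas et al., 2026). The closest work is Nishimori and Parmas (2026), whose fixed-state setting we adopt. They prove pointwise gradient bounds for a scalar scale. We prove exact rates along trajectories for a matrix scale.

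**Covariance adaptation.** For a fixed isotropic sampler on a quadratic, the covariance of the best sample becomes proportional to $H^{-1}$ as the population grows (Shir and Yehudayoff, 2020). Natural-gradient methods also learn $H^{-1}$ (Akimoto, 2012). Proposition 3 is a result of this type, and Proposition 2 shows that the plain ReMax gradient departs from it. Zhang and Zhang (2026, App. A.3) study rank selection for Gaussian actors under a different objective, which is convex in the covariance.

**Gradient flows.** Our full-covariance flow is a Bures–Wasserstein gradient flow, as in Lambert et al. (2022). We study its limiting shape through the objective divided by a power of the radius, as in Kurdyka et al. (2000). We discard unstable limits by the classical invariant-cone method, in the spirit of saddle-avoidance results such as Lee et al. (2016). Those results do not apply directly, because we need regularity at degenerate covariances, where our bounds on second derivatives diverge logarithmically.

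## 3 Preliminaries

We fix a state and a critic $Q$, and write $c(a)=-Q(s,a)$ for $a\in\mathbb R^d$, with $d\ge2$. The policy draws
$$
A=\mu+S\xi=W\zeta,\qquad \xi\sim\mathcal N(0,I_d),\quad W=(\mu,S)\in\mathbb R^{d\times(d+1)},\quad \zeta=(1,\xi).
$$
Its covariance is $\Sigma=SS^\top$, and its entropy $\mathcal H$ equals $\log|\det S|$ plus a constant. In the **full class**, $S$ is any $d\times d$ matrix. In the **diagonal class**, $S=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Parameter matrices carry the Frobenius inner product.

## 4 ReMax Objective and its Gradient Flow

### 4.1 ReMax Objective

For $M\ge2$ independent samples, let
$$
C(W)=-J^M(W)=\mathbb E\Big[\min_{m\le M}c(W\zeta_m)\Big].
$$
We write $\mathbb E^\star$ for expectation over the selected sample. If $Y=c(A)$ has a continuous survival function $\bar F$, then
$$
\mathbb E^\star[g]=\mathbb E[\psi(Y)\,g],\qquad \psi=M\bar F^{M-1}.
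$$

### 4.2 Gradient Flow

We follow the expected pathwise gradient within the chosen class:
$$
\dot W=-\nabla C(W),\qquad \det S(0)\ne0. \tag{1}
$$
Lemma 2 in App. A gives a symmetric matrix $B$, the *effective curvature*, with $\nabla_SC=BS$. Thus $\dot S=-BS$ in the full class and $\dot\sigma_i=-B_{ii}\sigma_i$ in the diagonal class. In both classes,
$$
\dot{\mathcal H}=-\operatorname{tr}B. \tag{2}
$$
For $M=1$, Stein's lemma gives $B=\mathbb E[\nabla^2c(A)]$, which tends to the Hessian at the optimum.

## 5 Gradient Analysis

We first exhibit the competition between directions in a quadratic example (Sec. 5.1). We then state the general result (Sec. 5.2) and examine the role of the parameterization (Sec. 5.3).

**Notation.** We abbreviate $\tau=\tau_{1,M}=\int_0^\infty2s\,\mathbb P(|Z|>s)^M\,ds$, where $Z\sim\mathcal N(0,1)$. It equals $1-2/\pi$ for $M=2$, and $\tau\sim\pi/M^2$ as $M\to\infty$.

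### 5.1 Vector field analysis

Take $c(a)=\frac12\sum_ih_ia_i^2$ with $h_i>0$, $\mu=0$, and a diagonal $S\neq0$. Put $x_i=h_i\sigma_i^2$ and $k_i=\mathbb E^\star[\xi_i^2]$. The flow is $\dot\sigma_i=-h_ik_i\sigma_i$, so $k_i$ is the damping factor of coordinate $i$.

**Proposition 1 (Unequal Damping).** If $x_i>0$, then $k_i<1$. If $x_i>x_j$, then
$$
k_i<k_j\qquad\text{and}\qquad x_ik_i>x_jk_j .
$$

The proof is in App. A.1. When the $h_i$ are equal, $k_i<k_j$ says that any imbalance between two scales grows. The inequality $x_ik_i>x_jk_j$ will restore balance in Sec. 5.3.

### 5.2 Theoretical Explanation

**Setup and assumptions.** Let $H=\nabla^2c(0)$ have eigenvalues $h_1\le\dots\le h_d$.

**Assumption 1 (Regular cost).** We have $c(0)=0$, $\nabla c(0)=0$, and $\lambda I\preceq\nabla^2c\preceq LI$ with $\lambda>0$. The Hessian $\nabla^2c$ is Lipschitz.

Apart from the Lipschitz condition, these are the assumptions of Nishimori and Parmas (2026). Each policy class needs one more.

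**Assumption 2 (Aligned axes; diagonal class only).** $H$ is diagonal.

The full class is invariant under rotations, so we take $H=\operatorname{diag}(h_1,\dots,h_d)$ in both classes. For nonempty $I\subseteq\{1,\dots,d\}$, define
$$
\rho_I=\max_{v\ge0,\ \sum_{i\in I}v_i=1}\ \mathbb E\Big[\min_{m\le M}\sum_{i\in I}h_iv_i\xi_{m,i}^2\Big]. \tag{3}
$$

**Assumption 3 (No resonance; full class only).** $\rho_I\ne h_j$ whenever $h_j<\min_{i\in I}h_i$.

Since $\rho_I$ does not depend on such an $h_j$, this excludes only a null set of spectra. It is vacuous when $H$ is a multiple of the identity. For any fixed $H$ it holds at all large $M$, because $\rho_I\le h_d\tau_{d,M}\to0$.

**Collapse for $M>1$.**

**Proposition 2 (Rank-One Collapse).** Let $M\ge2$. Consider the full class under Assumptions 1 and 3, or the diagonal class under Assumptions 1 and 2. For Lebesgue-almost every initialization in the class, there is a unit vector $u$ with $Hu=hu$ such that the solution of (1) satisfies, as $t\to\infty$,
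$$
\frac{\Sigma}{\operatorname{tr}\Sigma}\to uu^\top,\qquad \frac{\|\mu\|^2}{\operatorname{tr}\Sigma}\to0,\qquad B\to H-(1-\tau)h\,uu^\top,
$$
and
$$
\dot{\mathcal H}\to-\operatorname{tr}H+(1-\tau)h,\qquad \frac1t\log\mathbb E[c(A)]\to-2\tau h .
$$
In the full class, $h=h_1$. In the diagonal class, $u$ is a coordinate axis with $\tau h<h_1$.

The proof is in App. A.2. On $u^\perp$, the limiting effective curvature is the same as for $M=1$. In the diagonal class, for example, $\dot\sigma_j/\sigma_j\to-h_j$ for all coordinates but one. In the full class, retries remove the fraction $(1-\tau)h_1/\operatorname{tr}H<1/d$ of the rate of entropy loss. The direction they protect is one in which the cost is least sensitive to the action.

The proof follows the shape $W/\|W\|$ while $W$ tends to zero. The possible limiting shapes are centered and self-similar. Those of rank at least two are unstable, because moving variance between two active directions changes which sample wins.

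### 5.3 Effect of the parameterization

Now let $\sigma_i=e^{\theta_i}$ and run gradient flow on $(\mu,\theta)$.

**Proposition 3 (Balance under Logarithmic Scales).** Under Assumptions 1 and 2, for every $M\ge1$ and every initialization,
$$
\frac{\|\mu\|^2}{\operatorname{tr}\Sigma}\to0,\qquad t\,\Sigma(t)\to\frac{d}{2\tau_{d,M}}\,H^{-1}.
$$

The proof is in App. A.3. Here the isotropic constant $\tau_{d,M}$ governs every coordinate, even when the cost is anisotropic. Since $\tau_{d,1}=d$, the limiting entropy gain over $M=1$ is $\frac d2\log(d/\tau_{d,M})$. For $d=2$ this is exactly $\log M$.

## 6 Conclusion

The damping of the ReMax gradient is shared equally by an isotropic policy on an isotropic cost, but this balance is unstable. Under gradient flow on the scales, a single direction takes all of the damping. Under gradient flow on their logarithms, every direction keeps an equal share.

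**Limitations and future work.** The results concern exact gradient flows with a fixed critic, and they do not bound the time at which the collapse appears. They do not cover Adam, sampling noise or squashed actions. We leave open the resonant spectra excluded by Assumption 3, and diagonal policies with a non-diagonal Hessian.

## A Proofs of Propositions in Sec. 5

The letters $K$ and $\gamma$ denote large and small positive constants that may change from line to line.

Let $c_r(a)=r^{-2}c(ra)$ for $r>0$, and $c_0(a)=\frac12a^\top Ha$. Each $c_r$ is $\lambda$-strongly convex and $L$-smooth, and $\|\nabla^2c_r(a)-H\|\le Kr\|a\|$. Define $C_r$, $Y$, $\bar F$, $\psi$ and $\mathbb E^\star$ using $c_r$. Then $C(rU)=r^2C_r(U)$. In particular, the Hessian and effective curvature of $C$ at $rU$ are those of $C_r$ at $U$.

A *weight* is a continuous function $\phi(r,W,\xi)$ with polynomial growth in $\xi$, locally uniformly in $(r,W)$. Let $f_\phi(y)$ be the density of the signed measure $\mathbb E[\phi;\,Y\in dy]$, and let $p_n=f_{\|\zeta\|^n}$. With $s_2$ denoting the second largest singular value, put
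$$
\ell=1+|\log s_2(S)|,\qquad \varepsilon=s_2(W).
$$
For $v\in\mathbb R^d$, write $\bar v=(0,v)$ and $\xi_v=v^\top\xi$.

**Lemma 1 (Densities of the cost).** Let $r$ and $W$ be bounded, with $\|S\|$ bounded away from zero.

(a) $f_\phi$ exists and depends continuously on $(r,W)$ in $L^1$.

(b) If $\operatorname{rank}S\ge2$, then $\|p_n\|_\infty\le K/s_2(S)^2$ and $\|p_n\|_2^2\le K\ell$.

(c) If $W$ is close to $u\bar v^\top$ for unit vectors $u,v$, then $y\,p_2(y)^2\le K(1+y)^{-2}+K\varepsilon^2p_5(y)^2$.

*Proof.* (a) Choose a unit $v$ with $\|Sv\|\ge\gamma$, and condition on the component $\xi_\perp$ orthogonal to $v$. Then $Y$ is strongly convex in $\xi_v$, with minimum $y_0=y_0(\xi_\perp)$. Changing variables on its two monotone branches gives a conditional density that is continuous in $(r,W)$ at each $y\ne y_0$. Apply Scheffé's lemma to the positive and negative parts of $\phi$, then dominated convergence in $\xi_\perp$.

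(b) Strong convexity gives $|\partial Y/\partial\xi_v|^2\ge\gamma(Y-y_0)$. The conditional version of $p_n$ is therefore at most
$$
K(1+\|\xi_\perp\|)^n\,(y-y_0)^{-1/2}\,\mathbf 1[y>y_0]. \tag{4}
$$
Hence $\int_Ep_n\le K|E|^{1/2}$ for every measurable $E$, and so $|\{p_n>z\}|\le Kz^{-2}$.

Next, condition on the noise orthogonal to the top two right singular vectors of $S$. On the remaining plane, $Y$ is $\lambda s_2(S)^2$-strongly convex. Polar coordinates about its minimizer show that it maps Lebesgue measure to a measure with density at most $2\pi/(\lambda s_2(S)^2)$. This bounds $\|p_n\|_\infty$. Integrating $2z\,|\{p_n>z\}|$ up to that bound, and using $\|p_n\|_1\le K$ for $z\le1$, bounds $\|p_n\|_2^2$.

(c) The best rank-one approximation of $W$ is $u'w^\top$ with $w$ close to $\bar v$. Choosing $\xi_v$ so that $w^\top\zeta=0$ shows that $y_0\le K\varepsilon^2(1+\|\xi_\perp\|^2)$. By (4), the event $\{Y>2y_0\}$ contributes at most $Ky^{-1/2}$ to $p_4$. On its complement, $\sqrt Y\le K\varepsilon\|\zeta\|$. Thus $\sqrt y\,p_4\le K+K\varepsilon p_5$. Finally, $(1+y)p_2\le Kp_4$ because $1+Y\le K\|\zeta\|^2$. ∎

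Define
$$
G=\mathbb E^\star[\zeta\zeta^\top],\qquad \phi_V=\nabla c_r(A)^\top V\zeta,\qquad \mathcal T(\phi,\chi)=M(M-1)\int\bar F^{M-2}f_\phi f_\chi\,dy .
$$

**Lemma 2 (Derivatives of the objective).**

(a) On $\{S\ne0\}$, both $G$ and $\nabla C_r=\mathbb E^\star[\nabla c_r(A)\zeta^\top]$ are continuous in $(r,W)$. Moreover $\gamma I\preceq G\preceq KI$,
$$
\nabla C_r=HWG+O(r\|W\|^2),\qquad \nabla_\mu C_r=\nabla c_r(\mu)+O(\|S\|).
$$

(b) On $\{\operatorname{rank}S\ge2\}$, $\nabla^2C_r$ exists and is continuous in $(r,W)$, and $\nabla_SC_r=BS$ with $B$ symmetric. They are given by
$$
\nabla^2C_r[V,V]=\mathbb E^\star\big[(V\zeta)^\top\nabla^2c_r(A)V\zeta\big]-\mathcal T(1,\phi_V^2)+\mathcal T(\phi_V,\phi_V), \tag{5}
$$
$$
x^\top Bx=\mathbb E^\star\big[x^\top\nabla^2c_r(A)x\big]-\mathcal T\big(1,(x^\top\nabla c_r(A))^2\big). \tag{6}
$$

(c) Let $U_*=u\bar v^\top$ with unit $u,v$ and $Hu=hu$. Put
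$$
B_u=H-(1-\tau)h\,uu^\top,\qquad \mathcal L(U_*)V=\tau HV\bar v\bar v^\top+B_uV(I-\bar v\bar v^\top).
$$
As $(r,W)\to(0,U_*)$ with $\operatorname{rank}S\ge2$, uniformly in $U_*$,
$$
\|B-B_u\|+\|\nabla^2C_r(W)-\mathcal L(U_*)\|\le o(1)+K\varepsilon^2\ell .
$$

*Proof.* (a) By Lemma 1, ties have probability zero. The selected index is thus almost surely locally constant in $(r,W)$. Dominated convergence gives the gradient formula and continuity, as in Lemma 2 of Nishimori and Parmas (2026). For unit $w$ we have $w^\top Gw\ge\mathbb E\min_m(w^\top\zeta_m)^2$, which is continuous and positive on the sphere. The other estimates follow from $\psi\le M$ and the bounds on $\nabla^2c_r$.

(b) Replace the minimum by $m_\beta(y)=\mathbb E\min_i(y_i+\beta Z_i)$, with independent standard normal $Z_i$. Let $\varphi_\beta$ and $\bar\Phi_\beta$ be the density and survival function of $\beta Z_i$. For $i\ne j$,
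$$
\partial_{ij}m_\beta=\int\varphi_\beta(t-y_i)\varphi_\beta(t-y_j)\prod_{l\ne i,j}\bar\Phi_\beta(t-y_l)\,dt,\qquad \partial_{ii}m_\beta=-\sum_{j\ne i}\partial_{ij}m_\beta .
$$
For the smoothed objective, the chain rule gives (5), and Gaussian integration by parts in the $S$-gradient gives (6). In these versions $\bar F$ and the densities are convolved with $\varphi_\beta$, and the selection is noisy.

By Lemma 1(a,b), the densities are continuous in $(r,W)$ in $L^2$. As $\beta\to0$, the smoothed derivatives therefore converge pointwise and locally boundedly to the stated continuous expressions. The fundamental theorem of calculus identifies these limits as derivatives of $C_r$.

(c) The $\mathbb E^\star$ terms are continuous at $(0,U_*)$. We have $\|\nabla c_r\|^2\le2Lc_r$ and $f_\phi^2\le f_1f_{\phi^2}$. For unit $V$ and $x$, every $\mathcal T$-integrand in (5) and (6) is thus at most $Ky\,p_2^2$. These integrands converge in measure by Lemma 1(a). By Lemma 1(b,c), they are bounded by $K(1+y)^{-2}$ plus a function with integral at most $K\varepsilon^2\ell$. Dominated convergence gives the claimed error, relative to the right sides of (5) and (6) evaluated at $(0,U_*)$.

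At that point, $Y=\frac h2\xi_v^2$, $\nabla c_0(A)=h\xi_vu$, and $G=I-(1-\tau)\bar v\bar v^\top$. So (6) gives $H-\omega uu^\top$, where $\omega=\mathcal T(1,h^2\xi_v^2)$. To find $\omega$, approach $U_*$ with $r=0$ and $\mu=0$, so that $\varepsilon^2\ell\to0$. The identity $BS=\nabla_SC_0$ then yields $h-\omega=\tau h$.

For (5), note that
$$
f_1f_{\phi^2}-f_\phi^2=f_1^2\operatorname{Var}(\phi\mid Y=y). \tag{7}
$$
Write $V^\top u=\alpha\bar v+w$ with $w\perp\bar v$. Then $\phi_V=h\alpha\xi_v^2+h\xi_v\,w^\top\zeta$ has conditional variance $h^2\xi_v^2\|w\|^2$. So (5) equals $\langle V,HVG\rangle-\omega\|w\|^2=\langle V,\mathcal L(U_*)V\rangle$. Uniformity follows from compactness of the set of $U_*$. ∎

### A.1 Proof of Proposition 1

Here $Y=\frac12\sum_lx_l\xi_l^2$, the function $\psi$ is strictly decreasing on $[0,\infty)$, and $\mathbb E\psi(Y)=1$. If $x_i>0$, then $\psi(Y)$ and $\xi_i^2$ are negatively correlated given the other coordinates. Hence $k_i<1$.

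Let $x_i>x_j$, and obtain $Y'$ from $Y$ by swapping $\xi_i$ and $\xi_j$. Since $Y-Y'=\frac12(x_i-x_j)(\xi_i^2-\xi_j^2)$,
$$
k_i-k_j=\tfrac12\,\mathbb E\big[(\psi(Y)-\psi(Y'))(\xi_i^2-\xi_j^2)\big]<0 .
$$

The last inequality is clear if $x_j=0$. Otherwise put $y_l=\sqrt{x_l}\,\xi_l$, so that $x_ik_i-x_jk_j=\mathbb E[\psi(\|y\|^2/2)(y_i^2-y_j^2)]$. Swapping $y_i$ and $y_j$ changes the sign of the integrand. Of the two swapped points, the one with $y_i^2>y_j^2$ has the larger density, so the expectation is positive. ∎

### A.2 Proof of Proposition 2

Gradients and Hessians are now taken within the policy class. A *symmetry* is a map $(\mu,S)\mapsto(O\mu,OSO')$ with $O,O'$ orthogonal and $OH=HO$. In the diagonal class, $O$ and $O'$ must also be diagonal. Symmetries are isometries that preserve $C_0$.

**Lemma 3 (Self-similar shapes).** Let $U=(\mu,S)$ satisfy $S\ne0$ and $\nabla C_0(U)=\rho U$. Then $H\mu=\rho\mu$. After a symmetry, $S=\operatorname{diag}(\sigma)$ with $\sigma\ge0$. If $I$ is the support of $\sigma$, then $\rho=\rho_I<\min_{i\in I}h_i$, and $(\sigma_i^2/\|\sigma\|^2)_{i\in I}$ is the unique maximizer in (3). If $\mu=0$ and $|I|\ge2$, then $\nabla^2C_0(U)$ has an eigenvalue below $\rho$.

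*Proof.* *Step 1: a scalar inequality.* Let $g$ be bounded, even, nonincreasing on $[0,\infty)$, and not almost everywhere constant. Let $X=\alpha+Z$ with $\alpha>0$ and $Z\sim\mathcal N(0,1)$. We claim that
$$
\mathbb E[g(X)\,X(1-\alpha Z)]>0. \tag{8}
$$
The variable $X(1-\alpha Z)$ has mean zero. Its conditional mean given $|X|=s$ is $p(s)=s[(1+\alpha^2)\tanh(\alpha s)-\alpha s]$. By concavity of $\tanh$, this changes sign exactly once, from positive to negative, at some $s_0>0$. The left side of (8) equals $\mathbb E[(g(X)-g(s_0))\,p(|X|)]$, which is positive.

*Step 2: $S^\top H\mu=0$.* Consider first the diagonal class. If $\sigma_i\ne0$, put $z=\mu_i/\sigma_i$ and $y=z+\xi_i$. The equations for $\mu_i$ and $\sigma_i$ are $h_i\mathbb E^\star y=\rho z$ and $h_i\mathbb E^\star[y\xi_i]=\rho$. Thus $\mathbb E^\star[y(1-z\xi_i)]=0$. Applying (8) to $g=\mathbb E[\psi(Y)\mid y]$, after a sign change if $z<0$, gives $z=0$.

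In the full class, rotate the noise so that $S^\top HS=\operatorname{diag}(x_1,\dots,x_n,0,\dots,0)$ with $x_1,\dots,x_n>0$. Write $\mu=Sz+\mu_\perp$, with $z$ supported on the first $n$ coordinates and $S^\top H\mu_\perp=0$. Put $y=z+\xi$ and $q=\mu_\perp^\top H\mu_\perp$, so that $2Y=\sum_{i\le n}x_iy_i^2+q$.

The matrix $T=U^\top HUG=\rho\,U^\top U$ is symmetric. Index it from $0$. For $1\le i,j\le n$,
$$
T_{i0}=x_i\mathbb E^\star y_i,\qquad T_{ij}=x_i\mathbb E^\star[y_i\xi_j],\qquad T_{0i}=\sum_jz_jT_{ji}+q\,\mathbb E^\star\xi_i .
$$
Symmetry gives $x_i\mathbb E^\star[y_i(1-z^\top\xi)]=q\,\mathbb E^\star\xi_i$. Multiplying by $z_i/x_i$ and summing,
$$
\mathbb E^\star\big[z^\top y\,(1-z^\top\xi)\big]=q\sum_{i\le n}\frac{z_i\,\mathbb E^\star\xi_i}{x_i}. \tag{9}
$$
The right side is nonpositive, as one sees by pairing $\xi_i$ with $-\xi_i$.

Suppose $z\ne0$, and put $X=z^\top y/\|z\|$. The component of $y$ orthogonal to $z$ is a centered Gaussian independent of $X$. As a function of $y$, $\psi(Y)$ is a positive mixture of indicators of symmetric convex sets. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $g=\mathbb E[\psi(Y)\mid X]$ is even and nonincreasing in $|X|$. It is also positive and vanishes at infinity. By (8), the left side of (9) is positive, a contradiction.

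*Step 3: the scale.* In both classes we now have $2Y=\sum_ix_i\xi_i^2+\text{const}$, so $G=\operatorname{diag}(1,k_1,\dots,k_d)$. The equation becomes $H\mu=\rho\mu$ and $k_iHS_i=\rho S_i$ for each column $S_i$. The nonzero columns are $H$-orthogonal eigenvectors of $H$, so a symmetry makes $S$ diagonal and nonnegative. Then $h_ik_i=\rho$ on $I$, and Proposition 1 gives $\rho<h_i$ there.

For any admissible $v$, evaluating at the selected sample bounds the expectation in (3) by $\sum_Ih_iv_ik_i=\rho$. Equality holds at $v_i=\sigma_i^2/\|\sigma\|^2$. For any other $v$, the two quadratic forms are not proportional. They then select different samples with positive probability, so the inequality is strict.

*Step 4: instability.* Take $V=e_ie_i^\top U$ with $i\in I$. The first term of (5) is $h_ik_i\sigma_i^2=\rho\|V\|^2$. If $|I|\ge2$, then $\phi_V=h_i\sigma_i^2\xi_i^2$ is not a function of $Y$. By (7), $\nabla^2C_0[V,V]<\rho\|V\|^2$. ∎

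By Lemma 3, the solutions with $\mu=0$ and $\|U\|=1$ form finitely many compact orbits $\mathcal O_I$ of the symmetry group. Along (1), write $r=\|W\|$, $U=W/r$, and $\varrho=\langle U,\nabla C_r(U)\rangle$. Then
$$
\dot r=-\varrho\,r,\qquad \dot U=\varrho\,U-\nabla C_r(U). \tag{10}
$$

**Lemma 4 (Limiting shapes).** Every solution of (1) exists for all $t\ge0$, and $U$ approaches a single orbit $\mathcal O_I$. Moreover $\dot U\to0$ and $\varrho\to\rho=\rho_I$, which is not an eigenvalue of $H$. In the diagonal class, $\rho<h_1$.

*Proof.* *Step 1: decay.* Strong convexity gives $\varrho\ge\lambda\langle U,UG\rangle\ge\gamma$, and (6) gives $B\preceq LI$. By (2) and (10),
$$
r\le Ke^{-\gamma t},\qquad |\det S|\ge\gamma e^{-dLt}. \tag{11}
$$
So the solution is global. Let $R=2C_r(U)$. Then $\varrho-R=\mathbb E^\star[\nabla c_r(A)^\top A-2c_r(A)]=O(r)$, and
$$
\dot R=-2\|\dot U\|^2+2\varrho(R-\varrho)=-2\|\dot U\|^2+O(r).
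$$
Since $R\ge0$, we get $\int_0^\infty\|\dot U\|^2dt<\infty$. Also $R$ and $\varrho$ have a common limit $\rho$, with $\varrho\ge\rho-Ke^{-\gamma t}$.

*Step 2: limit points.* Suppose $U(t_n)\to U_*=(\mu_*,S_*)$ with $t_n\to\infty$. By Cauchy–Schwarz, $U(t_n+s)\to U_*$ uniformly for $s\in[0,1]$. Integrate (10) over these intervals and use Lemma 2(a). If $S_*\ne0$, we get $\nabla C_0(U_*)=\rho U_*$, so Lemma 3 applies. If $S_*=0$, we get $H\mu_*=\rho\mu_*$.

*Step 3: $\rho$ is not an eigenvalue.* In the diagonal class, (6) gives $B_{11}\le h_1+O(r)$. If $\rho\ge h_1$, then
$$
\frac d{dt}\log\frac{|\sigma_1|}{r}=\varrho-B_{11}\ge-Ke^{-\gamma t}.
$$
Every limit point then has $1\in I$, and Lemma 3 gives $\rho<h_1$, a contradiction.

In the full class, suppose $\rho$ is an eigenvalue. Lemma 3 and Assumption 3 exclude limit points with $S_*\ne0$, so $\hat S=S/r\to0$. Evaluate (6) for $C_r$ at $U$. The event $E=\{\|\xi\|^2\le2d,\ \bar F(Y)\ge\frac14\}$ has probability at least $\frac14$. For large $t$, on $E$ we have $\|\nabla c_r(A)\|\ge\lambda/2$, and $Y$ lies in an interval of length $K\|\hat S\|$. If $f$ is the density of $\mathbb P(E,\,Y\in dy)$, Cauchy–Schwarz gives
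$$
\operatorname{tr}B\le dL-\gamma\int f^2\le dL-\gamma/\|\hat S\|\to-\infty .
$$
By (2), $|\det S|\to\infty$, which contradicts $r\to0$.

*Step 4: conclusion.* Every limit point satisfies $H\mu_*=\rho\mu_*$, so $\mu_*=0$. The limit set is connected and lies in a finite union of compact orbits, hence in one of them. Continuity in (10) gives $\dot U\to0$. ∎

**Lemma 5 (Convergence to a line).** Suppose $I=\{i\}$ in Lemma 4, and let $h=h_i$, so that $\rho=\tau h$. There is a unit $u$ with $Hu=hu$ such that $UU^\top=uu^\top+O(e^{-\gamma t})$ and $B\to B_u$. In the diagonal class, $u=e_i$.

*Proof.* On the orbit, $G$ equals $\tilde G=I-(1-\tau)U^\top U$. Hence $G-\tilde G\to0$ along the trajectory.

In the diagonal class, for $j\ne i$, the pair $y=(\mu_j,\sigma_j)/r$ satisfies $\dot y=(\rho-h_j)y+o(\|y\|)+O(r)$. Since $\rho<h_1$, it decays exponentially. This proves the first claim in that class.

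In the full class, $\dot U=\varrho U-HUG+O(r)$. Let $\Pi$ project onto $\ker(H-hI)$, and put $Z=(I-\Pi)U$, which tends to zero. Then
$$
\dot Z=\mathcal AZ+o(\|Z\|)+O(r),\qquad \mathcal AZ=\rho Z-HZ\tilde G .
$$
The operator $\mathcal A$ is self-adjoint on matrices annihilated by $\Pi$, and $\dot{\mathcal A}\to0$. Its eigenvalues tend to $\tau(h-h_j)$ and $\rho-h_j$ with $h_j\ne h$, none of which is zero. For large $t$, therefore,
$$
\frac d{dt}\langle Z,\mathcal AZ\rangle\ge\gamma\|Z\|^2-Kr^2 .
$$
Integrating to infinity shows that $N(t)=\int_t^\infty\|Z\|^2$ satisfies $N\le-K\dot N+Ke^{-\gamma t}$. So $N$ decays exponentially. Since $Z$ is Lipschitz in time, $\|Z\|^3\le KN$, and $Z$ decays exponentially too.

The remaining part $X=\Pi U$ satisfies $\dot X=X(\varrho I-hG)+O(r)$. The two largest eigenvalues of $\varrho I-hG$ tend to $0$ and $-(1-\tau)h$. Hence the matrix $\Lambda^2X$ of $2\times2$ minors obeys $\frac d{dt}\|\Lambda^2X\|\le-\gamma\|\Lambda^2X\|+O(r)$ for large $t$. It follows that $U=u_tw_t^\top+O(e^{-\gamma t})$ for unit vectors $u_t,w_t$ with $Hu_t=hu_t$.

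Consequently $HUGU^\top=h(w_t^\top Gw_t)\,u_tu_t^\top+O(e^{-\gamma t})$, and the trace of this matrix is $\varrho+O(r)$. Thus
$$
\frac d{dt}UU^\top=2\varrho\,UU^\top-HUGU^\top-UGU^\top H+O(r)=O(e^{-\gamma t}),
$$
which proves the first claim.

In both classes, at the point $U$ we have $\varepsilon=O(e^{-\gamma t})$, while (11) gives $\ell=O(1+t)$. Lemma 2(c) yields $B\to B_u$. ∎

**Lemma 6 (Avoidance of unstable shapes).** The initializations for which $U$ approaches $\mathcal O_I$ form a null set in each of these cases:

- (A) $|I|\ge2$;
- (B) the class is full and $I=\{i\}$ with $h_i>h_1$.

*Proof.* *Step 1: setup.* On the orbit, let $\mathcal L$ be $\nabla^2C_0$ in case (A), and the operator of Lemma 2(c) in case (B). It is continuous, and its spectrum is constant by symmetry. Its least eigenvalue $\kappa$ is below $\rho$. In case (A) this is Lemma 3. In case (B), $\kappa=\tau h_1$, with eigenspace $\{x\bar v^\top:Hx=h_1x\}$.

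Let $\Pi_1$ project onto $\ker(H-h_1I)$, and set
$$
\text{(A)}\quad\mathcal R(W)=\nabla C(W)-\rho W,\quad\delta_n=\delta;\qquad\qquad\text{(B)}\quad\mathcal R(W)=\Pi_1W,\quad\delta_n=1/n .
$$
We will choose $\eta\in(0,1)$ and then $\delta\in(0,1)$ small, independently of the trajectory. By Lemmas 4 and 5, every trajectory attracted to the orbit has $\|\mathcal R(W(n))\|=o(\delta_nr(n))$.

Put $b=\frac12\min\{1,\rho-\kappa\}$. Let $\mathcal Z_N$ be the Borel set of attracted initializations with
$$
\|\mathcal R(W(n))\|\le\tfrac b4\,\delta_n\|W(n)\|\qquad\text{for all integers }n\ge N. \tag{12}
$$
It suffices to show that each $\mathcal Z_N$ is null.

Fix a trajectory $W$ starting in $\mathcal Z_N$. Let $\mathcal L_n$ be the value of $\mathcal L$ at a point of the orbit nearest to $U(n)$, and let $P_n$ project onto its $\kappa$-eigenspace. Since $\dot U\to0$, both $\mathcal L_{n+1}-\mathcal L_n$ and $P_{n+1}-P_n$ tend to zero. Define the cone
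$$
\mathcal C_n=\{\Delta:\|(I-P_n)\Delta\|\le\|P_n\Delta\|\}.
$$

*Step 2: linearization.* For a nearby trajectory $W'$, the difference $\Delta=W'-W$ solves $\dot\Delta=-\mathcal K\Delta$, where $\mathcal K=\int_0^1\nabla^2C(W+s\Delta)\,ds$. Put $K_0=2e^{1+\max\|\mathcal L\|}$. We claim that, for large $n$ and $t\in[n,n+1]$,
$$
\|\Delta(t)\|\le K_0\delta_nr(n)\quad\Longrightarrow\quad\|\mathcal K(t)-\mathcal L_n\|\le\eta. \tag{13}
$$
Note that $r(n)\le2e^\rho r(t)$ for large $n$. In case (A), (13) therefore follows from Lemma 2(b) when $\delta$ is small.

In case (B), divide the segment by $r(t)$. It then lies within $K/n$ of $U(t)$, so $\varepsilon\le K/n$ along it. The determinant of its $S$-block is a polynomial $D(s)$ of degree at most $d$, and $|D(0)|\ge e^{-Kn}$ by (11). Factor $D(s)=D(0)\prod_j(1-w_js)$. For every complex $w$,
$$
\int_0^1\log|1-ws|\,ds\ge\int_0^1\log|1-s\operatorname{Re}w|\,ds\ge-2 .
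$$
The second singular value of the $S$-block is at least $\gamma|D(s)|$, so $\int_0^1\ell\,ds\le Kn$. Lemma 2(c) now gives $\|\mathcal K-\mathcal L_n\|\le o(1)+K/n$. The finitely many zeros of $D$ do not affect the formula for $\mathcal K$, because $\nabla C$ is continuous along the segment. This proves (13).

*Step 3: an invariant cone.* Suppose that $W'$ also starts in $\mathcal Z_N$ and that, for some large $n$,
$$
\Delta(n)\in\mathcal C_n,\qquad 0<\|\Delta(n)\|\le\delta_nr(n). \tag{14}
$$
Grönwall's inequality and continuity keep the hypothesis of (13) valid on $[n,n+1]$. Hence $\Delta(n+1)=e^{-\mathcal L_n}\Delta(n)+O(\eta\|\Delta(n)\|)$. The spectral gap above $\kappa$ is fixed. For small $\eta$ and large $n$, we therefore obtain
$$
\Delta(n+1)\in\mathcal C_{n+1},\qquad \|P_{n+1}\Delta(n+1)\|\ge e^{-(\kappa+\rho)/2}\|P_n\Delta(n)\| . \tag{15}
$$

At time $n+1$, the cone condition gives $\|\mathcal R(W')-\mathcal R(W)\|\ge b\|\Delta\|$. Indeed, in case (A) the difference is $(\mathcal K-\rho)\Delta$, with norm at least $((\rho-\kappa)/\sqrt2-2\eta)\|\Delta\|$. In case (B) its norm is $\|\Pi_1\Delta\|\ge\|P_{n+1}\Delta\|\ge\|\Delta\|/\sqrt2$.

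Applying (12) to both trajectories gives $\|\Delta\|\le\frac14\delta_{n+1}(2r+\|\Delta\|)$. So (14) holds at $n+1$, and by induction at all later integers $m$. But then (15) contradicts $\|\Delta(m)\|\le r(m)=e^{-\rho m+o(m)}$.

*Step 4: measure zero.* The time-$n$ image of $\mathcal Z_N$ therefore misses a truncated solid cone with vertex $W(n)$, apart from the vertex itself. By Lemma 2(b), the time-$n$ map is a local $C^1$ diffeomorphism. Hence $W(0)$ is not a density point of $\mathcal Z_N$. Since $W(0)\in\mathcal Z_N$ was arbitrary, Lebesgue's density theorem shows that $\mathcal Z_N$ is null. ∎

*Proof of Proposition 2.* There are finitely many orbits. By Lemmas 4 and 6, almost every trajectory has $I=\{i\}$, with $h_i=h_1$ in the full class and $\tau h_i<h_1$ in the diagonal class. Lemma 4 gives $\mu/r\to0$, so Lemma 5 gives the limits of $\Sigma/\operatorname{tr}\Sigma$ and $B$. The entropy rate follows from (2). Finally, $\frac\lambda2r^2\le\mathbb E[c(A)]\le\frac L2r^2$ and $\dot r/r\to-\tau h$. ∎

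### A.3 Proof of Proposition 3

The flow is $\dot\mu=-\nabla_\mu C$ and $\dot\theta_i=-\sigma_i\partial_{\sigma_i}C=-B_{ii}\sigma_i^2$. The argument also covers $M=1$, where $k_i=1$ and $B=\mathbb E[\nabla^2c(A)]$.

*Step 1: convergence to the optimum.* The function $C$ is nonincreasing along the flow and comparable to $r^2$, so $r$ is bounded. Also $\frac d{dt}\sigma_i^{-2}=2B_{ii}\le2L$. Hence $\sigma_i^2\ge\gamma/(1+t)$, and the solution is global. Next,
$$
\frac d{dt}\Big(\tfrac12\|\mu\|^2+\sum_i\theta_i\Big)=-\langle W,\nabla C\rangle\le-\gamma r^2,
$$
so $\int_0^tr^2=O(\log t)$. Together with the monotonicity of $C$, this gives $r\to0$.

*Step 2: the mean.* For the cost $c_0$ and a diagonal $S\neq0$, the weight $\psi(Y)$ is positive and even in $A_i$. So $\mathbb E^\star A_i$ has the sign of $\mu_i$, and $\mu^\top\nabla_\mu C_0>0$ whenever $\mu\ne0$. By Lemma 2(a), $\nabla_\mu C_r$ extends continuously to $S=0$, where the same inequality holds.

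Fix $\eta>0$. By compactness, $\frac d{dt}\log\|\mu\|\le-\gamma$ whenever $t$ is large and $\|\mu\|\ge\eta\|S\|$. Since $|\dot\theta_i|\le Kr^2\to0$, we conclude that $\|\mu\|/\|S\|\to0$.

*Step 3: the scales.* Put $x_i=h_i\sigma_i^2$, and let $k_i(x)$ be as in Sec. 5.1. By Steps 1 and 2 and Lemma 2(a),
$$
\frac d{dt}\log x_i=-2x_ik_i(x)+o(x_{\max}).
$$
By Proposition 1 and compactness, $x_ik_i-x_jk_j\ge\gamma x_{\max}$ whenever $x_i=x_{\max}\ge(1+\eta)x_j$. So, for large $t$, the quantity $\log(x_{\max}/x_{\min})$ decreases at rate at least $\gamma/(1+t)$ while it exceeds $\log(1+\eta)$. This rate is not integrable and $\eta$ is arbitrary, so $x_{\max}/x_{\min}\to1$.

When all $x_i$ are equal, symmetry gives $k_i=\tau_{d,M}/d$. Therefore $\frac d{dt}x_i^{-1}\to2\tau_{d,M}/d$, and $t\,h_i\sigma_i^2\to d/(2\tau_{d,M})$ for every $i$. ∎
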